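# Overbid-Proof Pricing for Repeated Contextual Auctions against Strategic Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated posted-price auctions where the buyer's valuation is an unknown linear function of a context chosen adversarially from the simplex in $\mathbb R^d$. In this setting, a buyer may gain by overpaying for one good in order to lower the price of another. We determine the cost of removing this incentive. An algorithm is *overbid-proof* if, whatever nonnegative weights the buyer puts on the rounds, accepting additional prices above his valuation is no better for him than truthful play.

For fixed $d\ge2$, and buyers whose discount rate lies anywhere between $0$ and a fixed $\gamma<1$, the minimax regret of overbid-proof algorithms is $T^{d/(d+2)}$ up to logarithmic factors. Without the requirement it is polylogarithmic. More generally, we characterize this regret for every set of contexts by one geometric quantity. The lower bound holds for randomized algorithms, and a deterministic algorithm attains the upper bound. If the requirement is imposed only for non-increasing weights, and the valuation parameter lies in $[1/2,1]^d$, the minimax regret of randomized algorithms is between $\Omega(\log T)$ and $O(\log^3T)$.

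## 1. Introduction

An ad exchange often sells a stream of different impressions to one advertiser and learns its reserve prices from his decisions. A strategic advertiser knows that these decisions shape later prices (Amin et al., 2013; 2014). He can mislead the seller in two ways: by rejecting a price below his valuation, or by accepting a price above it.

When all goods are equal, the second kind of lie is easy to exclude. The algorithm of Drutsa (2017b) has optimal regret $O(\log\log T)$ and never offers less than a price already accepted. A buyer who overpays once therefore gets no surplus afterwards. The revenue guarantee needs an assumption on the buyer's patience, but this protection needs none.

Zhiyanov & Drutsa (2020) pointed out that contexts change the picture, because an acceptance no longer certifies that the valuation is at least the price. Suppose, for example, that the seller has learned $\theta_1+\theta_2$. A buyer who overpays for the first feature convinces her that the second is worth little. Their algorithm bounds the size of such lies by penalization after acceptances, and has regret $O(\log^2T)$ for adversarial contexts. It leaves open whether the incentive to overpay can be removed, as it can for equal goods.

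We answer this question for linear valuations and contexts in the simplex. Regret is taken in the worst case over discount rates in $[0,\gamma]$, which includes the truthful buyer. The rates below are for fixed $d\ge2$ and $\gamma<1$.

**Our main result** concerns algorithms under which overbidding does not beat truthful play for any nonnegative weighting of the rounds. For every context set, their minimax regret equals, up to logarithmic factors, the *escape number* of the set (Theorem 1). This number counts how often a context can fall well outside the convex hull of its predecessors. For the whole simplex it is $\Theta(T^{d/(d+2)})$. Thus a property that is free for $d=1$ costs $\sqrt T$ for $d=2$, and the exponent tends to $1$ as $d$ grows, although the model has only $d$ parameters. For $d\ge3$, a polynomial cost remains even for i.i.d. contexts from a suitable known distribution (Proposition 3).

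These polynomial lower bounds use buyers who care more about some later rounds than about earlier ones. **Our second result** shows that this is essential. If only non-increasing weights are covered and $\theta\in[1/2,1]^d$, a randomized algorithm has regret $O(\log^3T)$, while $\Omega(\log T)$ is necessary (Theorem 2). So even this weaker protection rules out the rate $\log\log T$.

The algorithms rely on two tools. The first is a bisection step that preserves the order between buyers. The second is a rebate that cancels, in expectation, the buyer's gain from small shifts of the seller's estimate.

## 2. Setup of Repeated Contextual Auctions

A seller offers one good in each of $T\ge2$ rounds. The good of round $t$ has a public context $x_t$ from a known nonempty set
$$\mathbb X\subseteq\Delta:=\{x\in\mathbb R_+^d:\|x\|_1=1\}.$$
The buyer has a private parameter $\theta\in[0,1]^d$ and values the good at $v_t=\langle x_t,\theta\rangle\in[0,1]$. The seller sees $x_t$ and posts a price $p_t\ge0$. The buyer accepts ($a_t=1$) or rejects ($a_t=0$). His *surplus* in the round is $a_t(v_t-p_t)$, and the seller's *regret* is $v_t-a_tp_t$. The pricing algorithm $\mathcal A$ may be randomized and is announced in advance.

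As in Zhiyanov & Drutsa (2020), a *strategic buyer* has a discount rate $\gamma'$ and an arbitrary belief about future contexts. Each of his decisions maximizes his expected discounted surplus from that round on. He accepts when indifferent. The seller knows only an upper bound $\gamma<1$ on $\gamma'$, and we write $H:=1/(1-\gamma)$. The *strategic regret* is
$$\mathtt{SReg}(T,\mathcal A):=\sup\ \mathbb E\sum_{t=1}^T(v_t-a_tp_t).$$
The supremum is over $\theta$, realized contexts $x_{1:T}\in\mathbb X^T$, beliefs and $\gamma'\in[0,\gamma]$. The expectation is over the seller's coins.

The *truthful* strategy accepts exactly when $p_t\le v_t$. It is how the buyer with $\gamma'=0$ plays. An *overbidding* strategy accepts whenever $p_t\le v_t$, and possibly in other rounds too. It may depend on all contexts and on the coins tossed so far.

**Definition 1.** An algorithm is *overbid-proof* if, for all $\theta$, $x_{1:T}$ and weights $w_1,\dots,w_T\ge0$, no overbidding strategy gives a larger value of
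$$\mathbb E\sum_{t=1}^Tw_ta_t(v_t-p_t)$$
than the truthful one. It is *weakly overbid-proof* if this holds whenever $w_1\ge\dots\ge w_T\ge0$.

The first property says that overbidding raises the expected surplus of no single round. It protects against buyers whose priorities the seller cannot observe, such as an advertiser preparing for an important campaign. The second property covers all forms of discounting, including none at all.

For $d=1$, every *right-consistent* algorithm, meaning one that never goes below an accepted price (Drutsa, 2017a;b), is overbid-proof. Indeed, from the first overpayment on, the surplus is never positive, whereas truthful surplus is never negative.

## 3. Related Work and Background

**Related work.** Against a truthful buyer, the optimal regret is $\Theta(\log\log T)$ without contexts (Kleinberg & Leighton, 2003). The same holds for linear valuations in fixed dimension (Leme & Schneider, 2018; Liu et al., 2021). Strategic buyers of equal goods were studied by Amin et al. (2013), Mohri & Munoz (2014), Drutsa (2017a;b) and Zuo (2026). Contexts were added by Amin et al. (2014), Golrezaei et al. (2019), Drutsa (2020) and Zhiyanov & Drutsa (2020). The cautious-buyer model of Gupta et al. (2025) *assumes* that there are no false acceptances. To our knowledge, the cost of making them unprofitable in contextual pricing has not been studied.

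Incentive constraints are known to raise regret in pay-per-click auctions (Babaioff et al., 2009; Devanur & Kakade, 2009). They also obstruct multi-parameter auctions with online supply (Devanur et al., 2015). Those results concern full truthfulness, whereas we exclude lies in one direction only.

**Background on techniques.** Bounding lies by postponing their consequences is standard (Mohri & Munoz, 2014; Haghtalab et al., 2022). Our Lemma 1 is a simple form of Propositions 1 and 2 of Zhiyanov & Drutsa (2020). The volume of an inflated convex set serves as a potential in Liu et al. (2021), and the cap estimates in Lemma 2 are classical in convex approximation (Dudley, 1974). The escape number resembles a one-sided eluder dimension (Russo & Van Roy, 2013). Algorithm 1 uses shifted grids and the method of conditional expectations. Algorithm 2 builds on ellipsoid pricing (Cohen et al., 2016) and online sensitivity sampling (see Woodruff & Yasuda, 2023). We prove all the statements that we use.

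## 4. Auxiliary definitions and statements

A *pause* is a run of $L:=\lceil H\ln(16dHT)\rceil$ rounds in which the price is $2$ and the decisions are ignored.

**Lemma 1.** *If round $t$ is followed by a pause regardless of $a_t$, then the strategic buyer answers truthfully in round $t$ unless $|v_t-p_t|\le1/(16dT)$.*

*Proof.* After either decision, his optimal continuation surplus, discounted to round $t$, lies in $[0,\gamma^LH]$. Moreover, $\gamma^LH\le e^{-L/H}H\le1/(16dT)$. ∎

**Definition 2.** A sequence $y_1,\dots,y_n$ is *$\delta$-escaping* if each $y_i$ with $i\ge2$ is at $\ell_1$-distance at least $\delta$ from $\mathrm{conv}(y_1,\dots,y_{i-1})$. The *escape number* $\mathrm{esc}(\mathbb X,T)$ is the largest $n\le T$ such that $\mathbb X$ contains an $(n/T)$-escaping sequence of length $n$.

**Lemma 2.** *Fix $d\ge2$ and let $\delta\in(0,1]$.*

*(a) The longest $\delta$-escaping sequence in $\Delta$ has length $\Theta(\delta^{-d/2})$. Hence $\mathrm{esc}(\Delta,T)=\Theta(T^{d/(d+2)})$.*

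*(b) $\Delta$ contains $\Omega(\delta^{-(d-2)/2})$ points, each at $\ell_1$-distance at least $\delta$ from the convex hull of the others.*

*Proof.* We work in the affine hull of $\Delta$, which has dimension $d-1$. Let $\mathbb B$ be the Euclidean unit ball of this dimension.

For the upper bound, let $C_i=\mathrm{conv}(y_1,\dots,y_i)$. The Euclidean distance from $y_i$ to $C_{i-1}$ is at least $s=\delta/\sqrt d$. By separation, $y_i+\mathbb B$ has a cap of height $s$ whose interior misses $C_{i-1}+\mathbb B$. This cap contains a cone of height $s$ and base radius $\sqrt s$. So $\mathrm{Vol}(C_i+\mathbb B)$ grows by $\Omega(\delta^{d/2})$ at each step, and it never exceeds $\mathrm{Vol}(\Delta+\mathbb B)$.

For the lower bounds we may assume that $\delta$ is small. Put the origin at the center of a ball of radius $r$ inscribed in $\Delta$. By the usual packing bound, there is a set $V$ of $\Omega(\delta^{-(d-2)/2})$ unit vectors with pairwise inner products at most $1-2\delta/r$. List the points
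$$(r/2+j\delta)u,\qquad u\in V,\quad j=0,1,\dots,\lfloor r/(2\delta)\rfloor,$$
in order of increasing $j$. Each point exceeds all earlier ones by at least $\delta$ in its own direction $u$. Since $\ell_1$-distance dominates Euclidean distance, the sequence is $\delta$-escaping, and it has length $\Omega(\delta^{-d/2})$. The points with $j=0$ prove (b). Solving $n\asymp(n/T)^{-d/2}$ gives the escape number. ∎

## 5. Lower bounds on the regret

An overbid-proof seller cannot infer that one good is valuable from the fact that others are cheap. Outside the convex hull of earlier contexts, she must therefore risk a rejection or leave surplus to the buyer.

To make this precise, fix the contexts and a set $I$ of rounds. Let $\mathtt{Reg}_I(\theta)$ be the expected regret in these rounds against the truthful buyer $\theta$. In each round, this buyer's surplus is nonnegative and at most the regret.

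**Proposition 1.** *Let $\mathcal A$ be overbid-proof. Suppose that a vector $h$ with $\|h\|_\infty\le1$ satisfies $\langle x_t,h\rangle\ge\beta>0$ for $t\in I$, and $\langle x_t,h\rangle\le0$ for all $t\notin I$ with $t<\max I$. If $\beta|I|\ge1/4$, then for $\theta$ uniform on $Q=[1/2,1]^d$,*
$$\mathbb E_\theta\,\mathtt{Reg}_I(\theta)\ge\frac1{64d}.$$

*Proof.* Let $\theta'=\theta+h/(4d)$ and $Q_0=\{\theta\in Q:\theta'\in Q\}$. The set $Q_0$ has probability at least $(1-\frac1{2d})^d\ge\frac12$.

Fix $\theta\in Q_0$. Let $\pi$ be the probability that the truthful buyer $\theta$ rejects in some round of $I$. His valuations are at least $1/2$, so $\mathtt{Reg}_I(\theta)\ge\pi/2$.

Now let the buyer $\theta'$ use the overbidding strategy
$$\text{accept if and only if}\quad p_t\le\max\{\langle x_t,\theta\rangle,\langle x_t,\theta'\rangle\}.\tag{1}$$
In the rounds of $I$ he is truthful, so his surplus there is nonnegative. In the other rounds before $\max I$ he acts as $\theta$.

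Run this play and the truthful play of $\theta$ with the same coins. If $\theta$ accepts throughout $I$, the two plays coincide up to round $\max I$. In that event each price in $I$ is at most $\langle x_t,\theta\rangle$, and it leaves $\theta'$ a surplus of at least $\beta/(4d)$. So strategy (1) earns expected surplus at least $(1-\pi)/(16d)$ on $I$.

By Definition 1 with the weights $w_t=\mathbf 1\{t\in I\}$, truthful play earns $\theta'$ at least as much on $I$. Therefore
$$\mathtt{Reg}_I(\theta)+\mathtt{Reg}_I(\theta')\ge\frac\pi2+\frac{1-\pi}{16d}\ge\frac1{16d}.\tag{2}$$
Integrate over $Q_0$. Translation preserves volume, so each term on the left contributes at most $\mathbb E_\theta\mathtt{Reg}_I(\theta)$. ∎

Suitable vectors $h$ come from separation. Let $y\in\Delta$ be at $\ell_1$-distance at least $\delta$ from a nonempty compact convex set $C\subseteq\Delta$. There is $h_0$ with $\|h_0\|_\infty\le1$ and $\langle y,h_0\rangle\ge c+\delta$, where $c=\max_{z\in C}\langle z,h_0\rangle\in[-1,1]$. The coordinates of a context sum to one, so $h=(h_0-c\mathbf 1)/2$ satisfies
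$$\|h\|_\infty\le1,\qquad\langle y,h\rangle\ge\delta/2,\qquad\langle z,h\rangle\le0\quad(z\in C).\tag{3}$$
For empty $C$ and $\delta\le1$, take $h=\mathbf 1$.

**Proposition 2.** *Every overbid-proof algorithm has expected regret at least $\mathrm{esc}(\mathbb X,T)/(64d)$ against some truthful buyer with $\theta\in[1/2,1]^d$, on a context sequence that does not depend on the algorithm.*

*Proof.* Let $n=\mathrm{esc}(\mathbb X,T)$, and let $y_1,\dots,y_n$ be $(n/T)$-escaping. Present these contexts in order, each for a block of $\lfloor T/n\rfloor\ge T/(2n)$ rounds. Fill the remaining rounds arbitrarily. By (3), Proposition 1 applies to every block with $\beta=n/(2T)$. Sum over the blocks. ∎

**Proposition 3.** *Fix $d\ge3$. For each $T$ there is a distribution on $\Delta$ such that, for i.i.d. contexts drawn from it, every overbid-proof algorithm has expected regret $\Omega(T^{(d-2)/d})$ against some truthful buyer.*

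*Proof.* Let $\delta=T^{-2/d}$. By Lemma 2(b), choose $n=\Theta(T^{(d-2)/d})$ points with $n\le\delta T$, and take the uniform distribution on them. Let $I_j$ be the set of rounds that show the $j$-th point. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So $|I_j|\ge\lfloor T/n\rfloor\ge1/(2\delta)$ with probability at least $1/2$. Conditionally on any such context sequence, (3) and Proposition 1 apply to $I_j$. The sets $I_j$ are disjoint, so the average regret is at least $n/(128d)$. ∎

## 6. Algorithm

The algorithm keeps no knowledge set, since intersecting halfspaces is what lets an acceptance lower another price. It stores *records* $(y_j,r_j,z_j)$, each consisting of a context, a radius and a label. The label estimates the valuation of $y_j$, and the radius gives the scale of the error.

For a new context $x$, the algorithm solves
$$R(x):=\min_\lambda\Big\{\sum_j\lambda_jr_j+\Big\|x-\sum_j\lambda_jy_j\Big\|_1\Big\}\tag{4}$$
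over probability vectors $\lambda$. Ties are broken by a fixed rule that ignores the labels. The estimate of the valuation is $q(x):=\sum_j\lambda_jz_j$.

The parameters are
$$\mathcal G=\Big\{-\tfrac1T,0,\tfrac1T,\dots,1+\tfrac1T\Big\}^d,\qquad\Lambda=\ln(16|\mathcal G|),\qquad\kappa=\frac1{8\Lambda},$$
$$\delta=\frac{\mathrm{esc}(\mathbb X,T)+1}{T},\qquad\rho=\frac{2\delta}{\kappa}.$$

**Algorithm 1.** Start with the single record $(e_1,1,1/2)$. In each round $t$ outside a pause, compute $R=R(x_t)$ and $q=q(x_t)$.

1. If $R\le\rho$, offer $(q-\Lambda R-2/T)^+$ and ignore the decision.
2. If $R>\rho$, make a *probe*:
   - Set $r=(1-\kappa)R$ and choose an offset $u\in[0,r)$ by rule (5) below.
   - Find the cell $[\ell,\ell+r)$ of the grid $u+r\mathbb Z$ that contains $q$. Let $m=\ell+r/2$ be its midpoint, and offer $m^+$.
   - Set $z=\ell+r$ if the buyer accepts or $m\le0$. Otherwise set $z=\ell$.
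   - Store the record $(x_t,r,z)$ and make a pause.

A run is *driven by* a real sequence $b_{1:T}$ if each probe sets $z=\ell+r$ exactly when $b_t\ge m$. For each $g\in\mathcal G$, the seller simulates the run driven by $b_t=\langle x_t,g\rangle$, using the same offsets as in the real run. We mark its quantities by a superscript $g$. At a probe, she picks by a fixed rule an offset for which the new simulated labels satisfy
$$\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\exp\Big(\frac{|z^g-\langle x_t,g\rangle|}{r}\Big)\le16.\tag{5}$$
Lemma 4 shows that such an offset exists. By induction, the probe times, radii, vectors $\lambda$ and offsets depend only on the contexts.

### 6.1. Properties of the Algorithm

Ordinary bisection around $q$ can reverse the order of two nearby estimates. Bisecting a cell of a common grid cannot.

**Lemma 3.** *If $b_t\le b'_t$ for all $t$, then every label, estimate and price in the run driven by $b$ is at most the corresponding one in the run driven by $b'$.*

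*Proof.* We use induction on time. The vector $\lambda$ is common to both runs and nonnegative, so ordered labels give $q\le q'$. Both kinds of price are non-decreasing in $q$. At a probe, if $q$ and $q'$ lie in different cells, then $z\le\ell+r\le\ell'\le z'$. If they lie in the same cell, then $b_t\ge m$ implies $b'_t\ge m$, so again $z\le z'$. ∎

**Proposition 4.** *Algorithm 1 is overbid-proof. Moreover, for every strategy there is one that never pays above the valuation and earns at least as much surplus in every round.*

*Proof.* Truthful play is driven by $v_{1:T}$. An overbidding play is driven by $b_t=\max\{v_t,a_tp_t\}\ge v_t$. By Lemma 3 its prices are at least the truthful ones, so its surplus is no larger in any round.

An arbitrary play is driven by $b_t=a_tp_t$. The buyer can simulate this play and accept exactly the prices up to $\min\{b_t,v_t\}$. The resulting run is driven by these minima, so its prices are no higher. His surplus is now never negative, and he still buys in every round where the original play had positive surplus. ∎

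### 6.2. Localization technique in the algorithm

A grid step makes little progress when $q$ is already close to the correct end of its cell. Averaging over offsets repairs this.

**Lemma 4.** *An offset satisfying (5) exists at every probe. At all times,*
$$|q^g(x)-\langle x,g\rangle|\le\Lambda R(x)\qquad\text{for all }x\in\Delta,\ g\in\mathcal G.$$

*Proof.* Write $\mathrm{avg}$ for the average over $g\in\mathcal G$. For $r>0$, let $\psi(\xi,r)=r\exp(|\xi|/r)$. This is the perspective of a convex function, so it is convex and positively homogeneous, hence subadditive.

We maintain the invariant that each record satisfies
$$\mathrm{avg}\ \psi(z_j^g-\langle y_j,g\rangle,r_j)\le16r_j.$$
It holds for the initial record, because $\|g-\frac12\mathbf 1\|_\infty\le1$.

Fix $x$ with its minimizer $\lambda$. Put $\bar y=\sum_j\lambda_jy_j$, $D=\|x-\bar y\|_1$ and $R=R(x)$. The coordinates of $\bar y-x$ sum to zero, so $|\langle\bar y-x,g\rangle|\le D$. The error of the estimate is
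$$\xi^g:=q^g(x)-\langle x,g\rangle=\sum_j\lambda_j\big(z_j^g-\langle y_j,g\rangle\big)+\langle\bar y-x,g\rangle.$$
Subadditivity gives $\mathrm{avg}\,\psi(\xi^g,R)\le16\sum_j\lambda_jr_j+eD\le16R$. Thus
$$\mathrm{avg}\,e^{|\xi^g|/R}\le16,$$
and each single term satisfies $|\xi^g|\le\Lambda R$, as claimed.

Now suppose that $x$ is probed. Since $\Lambda\kappa/(1-\kappa)\le1/7$, passing to $r=(1-\kappa)R$ gives
$$\mathrm{avg}\,e^{|\xi^g|/r}\le16e^{1/7}<19.$$
Draw the offset uniformly. For each $g$, the position of $q^g$ in its cell is then uniform, and $z^g$ is the endpoint of that cell nearest to $\langle x,g\rangle$. There are two cases.

- If $|\xi^g|\ge r$, this endpoint lies between $q^g$ and $\langle x,g\rangle$. The absolute error drops by an amount uniform on $[0,r]$. So the term $e^{|\xi^g|/r}$ is multiplied by $1-1/e$ in expectation.
- If $|\xi^g|<r$, the new absolute error is at most $\max\{|\xi^g|,r/2\}<r$. So the new term is at most $e$.

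The left side of (5) therefore has expectation at most $19(1-1/e)+e<16$. Some offset satisfies (5), which is the invariant for the new record. ∎

Monotonicity transfers this bound from the simulated buyers to the real one.

**Lemma 5.** *Against a strategic buyer, $|q(x_t)-v_t|\le\Lambda R(x_t)+2/T$ in every round outside a pause.*

*Proof.* By Lemma 1, the real run is driven by some $b$ with $|b_t-v_t|\le1/T$. Choose $g^-,g^+\in\mathcal G$ such that, coordinatewise,
$$\theta-\tfrac2T\le g^-\le\theta-\tfrac1T,\qquad\theta+\tfrac1T\le g^+\le\theta+\tfrac2T.$$
Then $\langle x_t,g^-\rangle\le b_t\le\langle x_t,g^+\rangle$ for all $t$. Lemma 3 gives $q^{g^-}\le q\le q^{g^+}$, and Lemma 4 finishes the proof. ∎

**Lemma 6.** *There are at most $(1+16\Lambda\ln T)\,\mathrm{esc}(\mathbb X,T)$ probes.*

*Proof.* The initial record ensures $R\le3$. Let $s_k=3(1-\kappa/2)^k$, and place a probe in group $k$ if its value of $R$ lies in $(s_{k+1},s_k]$. Probes have $R>\rho\ge3/T$, so at most $1+16\Lambda\ln T$ groups are nonempty.

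Consider a probe of group $k$ with context $x$. Let $C$ be the convex hull of the contexts of the earlier probes in this group, if there are any. Their records have radii at most $(1-\kappa)s_k$, so (4) gives
$$(1-\kappa/2)s_k<R(x)\le(1-\kappa)s_k+\mathrm{dist}_1(x,C).$$
Hence $\mathrm{dist}_1(x,C)>\kappa s_k/2>\kappa\rho/2=\delta$. Each group is thus $\delta$-escaping. By the choice of $\delta$, it has at most $\mathrm{esc}(\mathbb X,T)$ members. ∎

### 6.3. Main result

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d$, $\mathbb X\subseteq\Delta$, $T\ge2$ and $\gamma<1$,*
$$\frac{\mathrm{esc}(\mathbb X,T)}{64d}\ \le\ \inf_{\mathcal A}\mathtt{SReg}(T,\mathcal A)\ \le\ Cd\big(d+H\ln(dHT)\big)\ln^2T\cdot\mathrm{esc}(\mathbb X,T),$$
*where the infimum is over randomized overbid-proof algorithms. The deterministic Algorithm 1 satisfies the upper bound.*

*Proof.* The lower bound is Proposition 2. Algorithm 1 is overbid-proof by Proposition 4.

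In a round with $R\le\rho$, Lemma 5 places the price in $[v_t-2\Lambda\rho-4/T,\ v_t]$. The decision has no effect on the future, so the buyer accepts. These rounds cost in total at most
$$2\Lambda\rho T+4=32\Lambda^2(\mathrm{esc}(\mathbb X,T)+1)+4.$$
A probe and its pause cost at most $L+1$. The bound now follows from Lemma 6 and $\Lambda=O(d\ln T)$. ∎

**Corollary 1.** *Fix $d\ge2$ and $\gamma<1$. For $\mathbb X=\Delta$, the minimax strategic regret of overbid-proof algorithms is $\Omega(T^{d/(d+2)})$ and $O(T^{d/(d+2)}\log^3T)$. For any fixed connected $\mathbb X$ with more than one point, it is $\Omega(\sqrt T)$.*

*Proof.* The first claim follows from Lemma 2(a). For the second, some coordinate ranges over an interval of positive length on $\mathbb X$. Increasing this coordinate in steps of $T^{-1/2}$ gives a $T^{-1/2}$-escaping sequence of length $\Omega(\sqrt T)$. ∎

## 7. Non-increasing weights

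In this section the parameter is known to lie in $Q=[1/2,1]^d$. Both Definition 1 and $\mathtt{SReg}$ are restricted to $\theta\in Q$, and $\mathbb X=\Delta$.

### 7.1. Lower bound

**Proposition 5.** *Let $d\ge2$. If an algorithm satisfies Definition 1 for the weights $w_t\equiv1$, its worst-case regret against truthful buyers is at least $(\lfloor\log_8T\rfloor-1)/8$.*

By continuity, the hypothesis holds whenever overbidding is unprofitable for all geometric discount rates below $1$.

*Proof.* Let $n=\lfloor\log_8T\rfloor-1$, which we may assume positive. For $j=1,\dots,n$, present $y_j=\frac jne_1+(1-\frac jn)e_2$ for a block of $8^j$ rounds. Fill the remaining rounds with $y_n$. Let $\theta=\frac34\mathbf 1$, and let $\pi_j$ be the probability that this truthful buyer rejects somewhere in block $j$. If $\pi_j\ge1/2$ for all $j>n/2$, the regret is at least $n/8$.

Otherwise, fix $j>n/2$ with $\pi_j<1/2$. Put
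$$\theta'=\theta+\tfrac14\Big(\big(1-\tfrac{j-1}n\big)e_1-\tfrac{j-1}ne_2\Big)\in Q,$$
so that $\langle y_i,\theta'-\theta\rangle=(i-j+1)/(4n)$. Let $\theta'$ use strategy (1). Before block $j$ he loses at most
$$\sum_{i<j}\frac{8^i(j-1-i)}{4n}\le\frac1{49}\cdot\frac{8^j}{4n}.$$
In block $j$ he gains at least $\frac12\cdot\frac{8^j}{4n}$ in expectation, by the coupling of Proposition 1. Afterwards his surplus is nonnegative. His expected total is thus at least $8^{n/2}/(10n)\ge n/8$. Truthful play earns $\theta'$ at least as much, and regret is at least surplus. ∎

### 7.2. Algorithm with rebates

We now let acceptances lower later prices, but remove the gain. Each rejected probe earns a rebate. A lower estimate gives cheaper goods but fewer rebates, and the probabilities are chosen so that the two effects cancel. Occasional tests catch large shifts of the estimate.

Set
$$\eta=\frac1{8d},\qquad N=145d^3\ln(4dT^2),\qquad K=\lceil L+2N+8\rceil.$$
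The algorithm keeps an ellipsoid $\{\vartheta:(\vartheta-\hat\theta)^\top B(\vartheta-\hat\theta)\le1\}$, initially with $\hat\theta=0$ and $B=I/d$.

A round is *active* if it lies in neither a pause nor a rebate period. In an active round $t$, let
$$m_t=\sqrt{x_t^\top B^{-1}x_t},\qquad\mu_t=\min\{m_t,1/2\},$$
and let $q_t$ be the point of $[1/2,1]$ nearest to $\langle x_t,\hat\theta\rangle$. The *window* of the round is $[q_t-\mu_t,q_t+\mu_t]$. With $S_t$ the set of earlier sale rounds, defined below, put
$$\|h\|_{(t)}=\|h\|_\infty+\sum_{s\in S_t}|\langle x_s,h\rangle|,\qquad\sigma_t=\max_{\|h\|_{(t)}\le1}\langle x_t,h\rangle,$$
$$M_t=\sum_{s\in S_t}2\mu_s,\qquad\tau_t=\sigma_t(2+M_t).$$

**Algorithm 2.** In an active round, first *ban* the buyer if no $\vartheta\in Q$ has $\langle x_s,\vartheta\rangle$ in the window of $s$ for all $s\in S_t\cup\{t\}$. Then draw the type of the round with probabilities proportional to the weights below. Their sum is denoted by $Z_t$.

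| Type | Weight | Price | Consequence |
|---|---|---|---|
| sale | $1$ | $q_t-\mu_t$ | ban if rejected |
| test | $\tau_t$ | $q_t+\mu_t+1/T$ | ban if accepted |
| closed | $16\mu_t$ | $2$ | none |
| probe | $2\mu_t/K$ | $q_t+U_t\mu_t$, with $U_t$ uniform on $[-1,1]$ | pause, then rebate period |

A rebate period lasts $2K$ rounds, and its decisions are ignored. Its price is $0$ if the probe was rejected and $1/2$ if it was accepted.

If a probe has $|U_t|\le\eta/2$ and $m_t\ge1/T$, update
$$\hat\theta\leftarrow\hat\theta\pm\eta B^{-1}x_t/m_t,\qquad\text{then}\quad B\leftarrow(1-4\eta^2)B+2\eta\,x_tx_t^\top/m_t^2.$$
The sign is $+$ if $\langle x_t,\hat\theta\rangle<1/2$ and $-$ if $\langle x_t,\hat\theta\rangle>1$. Otherwise it is $+$ after an acceptance and $-$ after a rejection. A banned buyer is offered the price $2$ in all remaining rounds.

The types of the rounds and the quantities $B,\mu_t,\tau_t,Z_t$ depend only on the contexts and coins. We call them the *schedule*, and regard the schedule as continuing after a ban.

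**Lemma 7.** *(a) A strategic buyer has $v_t$ in every window, accepts every sale and is never banned.*

*(b) Conditionally on any history, the expected number of future probes is at most $N$.*

*(c) The sum of $\sigma_t$ over the sale rounds is at most $6d\ln(1+T)$.*

*Proof.* (a) We show by induction that $\theta$ stays in the ellipsoid. While it does, $v_t$ lies in the window. The buyer then accepts sales and rejects tests, since doing otherwise gains nothing now and leaves no future surplus.

At an update, choose affine coordinates $y$ in which the ellipsoid is the unit ball and $y_1=\pm\langle x_t,\theta-\hat\theta\rangle/m_t$, with the sign of the update. If the sign was set by the buyer's decision, Lemma 1 and $m_t\ge1/T$ give $y_1\ge-\eta$. Otherwise $y_1\ge0$, because $v_t\in[1/2,1]$. The new quadratic form at $\theta$ is at most
$$(1-4\eta^2)(1-2\eta y_1+\eta^2)+2\eta(y_1-\eta)^2.$$
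This is convex in $y_1$. At $y_1=1$ it is at most $(1+2\eta)(1-\eta)^2\le1$. At $y_1=-\eta$ it is at most $1-\eta^2+8\eta^3\le1$. So $\theta$ lies in the new ellipsoid.

(b) An update multiplies $\det B$ by at least $(1-4\eta^2)^d(1+2\eta)\ge1+\eta$. It also preserves the bound $\operatorname{tr}B\le4dT^2$, so $\det B\le(4T^2)^d$. Initially $\det B=d^{-d}$, so there are at most $9d^2\ln(4dT^2)$ updates. Each probe with $m_t\ge1/T$ causes an update with probability $1/(16d)$. The expected number of other probes is at most $2/K\le1$.

(c) Consider a sale round, and let $h$ be uniform in the unit ball of $\|\cdot\|_{(t)}$. By polar integration, adding $|\langle x_t,\cdot\rangle|$ to the norm multiplies the volume of the ball by
$$\mathbb E\big(1+|\langle x_t,h\rangle|/\|h\|_{(t)}\big)^{-d}\le\mathbb E\big(1+|\langle x_t,h\rangle|\big)^{-d}.$$
The ball contains the two cones that join any section orthogonal to $x_t$ to its extreme points in the directions $\pm x_t$. Hence $\langle x_t,h\rangle$ has density at most $d/(2\sigma_t)$, and $|\langle x_t,h\rangle|\ge\sigma_t/(2d)$ with probability at least $1/2$. Since $\sigma_t\le1$, the factor is at most
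$$\frac12+\frac1{2+\sigma_t}\le1-\frac{\sigma_t}6.$$
The norm never exceeds $(1+T)\|\cdot\|_\infty$, so the product of all these factors is at least $(1+T)^{-d}$. ∎

**Lemma 8.** *Algorithm 2 is weakly overbid-proof.*

*Proof.* A non-increasing nonnegative weight vector is a nonnegative combination of indicators of prefixes. It therefore suffices to compare the expected surplus over rounds $1,\dots,n$, for each $n$.

Run the truthful and the overbidding play with the same coins, so that they share a schedule. Accepting the price $2$ only loses surplus and affects nothing else. Apart from this, the plays first differ in a round $s$ where the overbidder accepts a test or a probe that the truthful buyer rejects.

If it is a test, the overbidder is banned and is no better off in any round. If it is a probe, he is no better off in any round up to $s':=s+L+2K$, and by round $s'$ he has lost at least $K$. The only remaining case is $n>s'$. Condition on the history through $s'$. We show that he regains at most $K$ in expectation during the rounds $(s',n]$.

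Subtract from both plays the common amount $v_t-1/2\ge0$ in each scheduled rebate round. A rebate period is then worth $K$ after a rejected probe, or less if it is cut off by $n$. In every other case it is worth at most $0$. Put
$$A=\mathbb E\sum_{\text{active }t\in(s',n]}\frac{2\mu_t}{Z_t}.$$

*The truthful buyer.* His valuation lies in the window. So an active round $t\le n-L-2K$ gives him expected sale surplus plus expected rebate equal to
$$\frac{v_t-q_t+\mu_t}{Z_t}+\frac{2\mu_t}{KZ_t}\cdot K\cdot\frac{q_t+\mu_t-v_t}{2\mu_t}=\frac{2\mu_t}{Z_t}.$$
All his other terms are nonnegative. The weight of closed rounds ensures $2\mu_t/Z_t\le1/8$. He therefore gets at least
$$A-(L+2K)/8.\tag{6}$$

*The overbidder.* From now on, $q_t$ refers to his play. In the active rounds where he is not banned, define
$$f_t=(v_t-q_t-\mu_t-1/T)^+,\qquad o_t=(q_t-\mu_t-v_t)^+.$$
Set both to zero in all other rounds. They vanish up to round $s'$. Let $F$ be the sum of $f_t$ over the sale rounds up to $n$. Let $P$ be the sum of $o_t$ over the accepted sales up to $n$, which is his overpayment in sales.

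He can reject a probe only if its price exceeds $v_t$. In an active round before a ban, the positive part of his sale surplus plus his rebate thus has expectation at most
$$\frac{(v_t-q_t+\mu_t)^++2\mu_t\Pr(q_t+U_t\mu_t>v_t)}{Z_t}=\frac{2\mu_t+(v_t-q_t-\mu_t)^+}{Z_t}\le\frac{2\mu_t+f_t+1/T}{Z_t}.$$
The probe rounds themselves give him at most $N$ in expectation, by Lemma 7(b). Tests give him at most $1$, since an accepted test causes a ban. So he gets at most
$$A+N+2+\mathbb E(F-P).\tag{7}$$

It remains to bound $\mathbb EF$. Suppose $f_t>0$. He is not banned, so he has accepted all earlier sales, and some $\vartheta\in Q$ fits their windows and the current one. Put $h=\theta-\vartheta$. Then $f_t\le\langle x_t,h\rangle$, and for $i\in S_t$,
$$|\langle x_i,h\rangle|\le2\mu_i+1/T+f_i+o_i.$$
With $Y_t=\sum_{i\in S_t}(f_i+o_i)\le F+P$, this gives
$$f_t\le\sigma_t\|h\|_{(t)}\le\sigma_t(2+M_t+Y_t)\le\tau_t(1+Y_t/2).$$
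A test is $\tau_t$ times as likely as a sale, and $f_t,Y_t$ are determined before the type is drawn. Hence
$$\mathbb EF\le\mathbb E\sum_{t\le n}\mathbf 1\{t\text{ is a test and }f_t>0\}\,(1+Y_t/2).$$
An overbidding strategy must accept a test when $f_t>0$, and it is then banned. So at most one term of this sum is nonzero, and
$$\mathbb EF\le1+\tfrac12\mathbb E(F+P).$$
That is, $\mathbb E(F-P)\le2$.

By (6) and (7), he regains at most $N+4+(L+2K)/8\le K$. ∎

**Theorem 2.** *Let $d\ge2$, $\mathbb X=\Delta$ and $\theta\in[1/2,1]^d$. The minimax strategic regret of randomized weakly overbid-proof algorithms is $\Omega(\log T)$ and $O\big(d^4(d^3+H)\log^3(dHT)\big)$.*

*Proof.* The lower bound is Proposition 5. Algorithm 2 is weakly overbid-proof by Lemma 8, and we bound its regret with Lemma 7.

Let $M$ be the sum of $2\mu_t$ over all sale rounds. Comparing the weights of sales and probes shows that $\mathbb EM$ is $K$ times the expected number of probes, so $\mathbb EM\le KN$. The expected costs of the four types of rounds are as follows.

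- Sales cost at most $\mathbb EM$.
- Closed rounds cost at most $8\,\mathbb EM$.
- Probes, with their pauses and rebate periods, cost at most $N(1+L+2K)$.
- Tests cost at most $\mathbb E\sum_{\text{sales}}\tau_t\le6d(2+KN)\ln(1+T)$.

The total is $O(dKN\log T)$, which is the stated bound. ∎

## 8. Discussion

**Bounded weights:** The polynomial lower bound does not need arbitrarily uneven weights. Suppose that Definition 1 is required only when $w_s\le Ww_t$ for all $s>t$, where $W\ge32d$. Run the construction of Proposition 2 in the first $T'=\min\{T,\lfloor W/(32d)\rfloor\}$ rounds. For each block, use weight $1/W$ before it, $1$ on it and $0$ after it. Relative to truthful play, strategy (1) loses at most $1$ in each earlier round. So the right side of (2) drops by at most $T'/W\le1/(32d)$, and the regret is at least $\mathrm{esc}(\mathbb X,T')/(128d)$. For the simplex and fixed $d\ge2$, this is $\Omega(\min\{W,T\}^{d/(d+2)})$.

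**Normalization:** Zhiyanov & Drutsa (2020) use contexts of unit Euclidean norm. For nonnegative contexts, dividing each context and its price by $\|x_t\|_1\in[1,\sqrt d]$ preserves overbid-proofness and changes each round's regret by a factor of at most $\sqrt d$. Corollary 1 therefore carries over once pauses are lengthened by $\lceil H\ln\sqrt d\rceil$ rounds.

**Scope:** Definition 1 compares overbidding with truthful play, as incentive constraints usually do. Our lower bounds do not address the different requirement that some optimal strategy avoid overpayment, which a seller might meet by making false rejections even more attractive. Algorithm 1 meets both requirements by Proposition 4. For Algorithm 2 we prove only the comparison with truthful play. The lower bounds also use the fact that the regret guarantee includes the truthful buyer.

**Open questions:** We have not determined the exact logarithmic factors in either theorem, or a matching upper bound for intermediate $W$. We do not know whether Theorem 2 extends to valuations near zero. Algorithm 1 simulates $(T+3)^d$ buyers, and we have not tried to reduce its running time.

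## 9. Conclusion

With equal goods, a seller can make overpayment useless and still have regret $O(\log\log T)$. With linear contextual valuations she cannot. If overbidding must be unprofitable for all weightings of the rounds, the minimax regret for fixed $d$ and $\gamma$ is the escape number of the context set, up to logarithmic factors. On the simplex this is $T^{d/(d+2)}$ for $d\ge2$. If only non-increasing weights matter and $\theta\in[1/2,1]^d$, randomized rebates restore polylogarithmic regret, and logarithmic regret is unavoidable.
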